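# The Critical Discount of Deep Epistemic Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Q-learning infers a posterior given target parameters, and then draws new targets from that posterior. This loop, the Epistemic Bellman Operator, is known to converge when the posterior is a contraction plus independent noise. Neural network posteriors do not generally have this form. We ask for which discount factors the loop converges with the exact posterior of a deep network, and find that the answer depends on how actions share the last hidden layer. Suppose this layer is normalized and feeds $H$ linear heads, the network is expressive on the data, and at most $k$ actions were tried in any state. We prove that the operator is a contraction whenever

$$\gamma\le\gamma_c=\left(1+\sqrt{(H-1)(k-1)}\right)^{-1/2},$$

with no coverage assumption and for arbitrarily weak Gaussian priors on the heads. The threshold is exact for policy evaluation: above it, values can diverge almost surely even when all rewards are zero. For Q-learning it is tight within a factor of four. With one head, every $\gamma<1$ is safe, although the infinite-width limit can diverge at any $\gamma>0$.

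## 1 Introduction

Many reinforcement learning (RL) agents explore by maintaining a distribution over Q-networks [2, 3, 4]. Their regression labels are bootstrapped from a target network, which is itself uncertain. It is therefore unclear whether such an agent has a posterior that depends on the data alone.

Van der Vaart, Spaan and Yorke-Smith [1] made this question precise with the Epistemic Bellman Operator (EBO), which averages the conditional posterior over the current distribution of targets. They call the posterior well-defined if iterating this operator leads to the same limit from every start. They prove that it does when the conditional posterior is a sup-norm contraction plus noise that is independent of the targets.

However, the algorithms that motivate the EBO use deep networks. There, the shape of the posterior changes with the targets, and regression can amplify them [5, 6]. A popular remedy is to normalize the hidden layers [7–10], also in Bayesian agents [11]. We determine when this remedy makes the posterior well-defined. Our contributions are the following:

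- We prove that the exact EBO of a normalized network of any depth is a contraction up to an explicit discount $\gamma_c$, and we bound its fixed point at all states, including those outside the data.
- We prove that $\gamma_c$ cannot be increased. For Q-learning, two actions sharing one layer can already cause divergence at every $\gamma>0.832$.
- We show that giving the action to the network as an input restores convergence for all $\gamma<1$, and that this guarantee is lost at infinite width, with frozen features, or without normalization.

## 2 Background

### 2.1 Bayesian Value Learning

We consider a Markov Decision Process (MDP) with discount $0<\gamma<1$ and a fixed data set $\mathcal D=\{(s_i,a_i,r_i,s_i')\}_{i=1}^n$ with $|r_i|\le R_{\max}$. Transitions may repeat, and we assume nothing about how they were collected. Target parameters $\theta'$ produce the labels

$$y_i(\theta')=r_i+\gamma G(\theta',s_i').$$

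The return estimator $G$ is any measurable function with $|G(\theta',s')|\le\|Q_{\theta'}\|_\infty$. This includes $\max_aQ_{\theta'}(s',a)$ for Q-learning, $\sum_a\pi(a|s')Q_{\theta'}(s',a)$ for policy evaluation, and $0$ at terminal states. Given labels $y$ and a prior $p$, the posterior under a normal likelihood is

$$p_y(d\theta)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\big(Q_\theta(s_i,a_i)-y_i\big)^2\Big)\,p(d\theta).\tag{1}$$

### 2.2 Normalized Q-networks

We study networks of the form

$$Q_\theta(s,a)=\big\langle w_{h(a)},\,\phi_\vartheta(x(s,a))\big\rangle,\qquad\theta=(W,\vartheta).\tag{2}$$

The *trunk* $\phi_\vartheta$ maps an input $x(s,a)$ into the Euclidean unit ball of $\mathbb R^m$. The *heads* $w_1,\dots,w_H$ are the rows of $W$. A DQN-style network has $x(s,a)=s$ and $h(a)=a$. A critic that takes the action as input has $x(s,a)=(s,a)$ and $H=1$.

Under the prior, the entries of $W$ are independent $\mathcal N(0,\tau^2)$ variables, independent of $\vartheta$. We write

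$$\eta=\frac{\sigma^2}{n\tau^2},\qquad V(\theta)=\max_b\|w_b\|.$$

The number $\eta$ is the weight decay that the prior adds to the mean squared error, and it vanishes as the data set grows. As observed by Ball et al. [8], normalization gives $\|Q_\theta\|_\infty\le V(\theta)$.

## 3 Problem Statement

### 3.1 When Is the Posterior Well-Defined?

The EBO [1] of Equation 1 acts on distributions over parameters by

$$\mathcal BP=\int p_{y(\theta')}\,P(d\theta').$$

Its iterates are the laws of the Markov chain $\theta_{t+1}\sim p_{y(\theta_t)}$. We say that $\mathcal B$ *diverges* if $\|Q_{\theta_t}\|_\infty\to\infty$ almost surely from every starting distribution. A divergent EBO has no fixed point.

Let $x_1,\dots,x_N$ be the distinct inputs among the $x(s_i,a_i)$. Let $\nu$ be the prior law of the features $(\phi_\vartheta(x_1),\dots,\phi_\vartheta(x_N))$.

**Assumption 3.1 (Expressive trunk).** We have $m>H$, and the support of $\nu$ contains every $N$-tuple of unit vectors.

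For example, let the trunk end with a linear layer $u=U\psi(x)$ followed by $u\mapsto u/\sqrt{\|u\|^2+\epsilon_0}$, where $\epsilon_0\ge0$. Suppose the prior has full support, $\psi$ is continuous in its parameters, and some parameter value makes the vectors $\psi(x_j)$ linearly independent. Then $U$ can send these vectors anywhere, so the support condition holds. A ReLU layer with $N$ units and biases provides such independence for any distinct inputs [12]. LayerNorm without gain or offset is the same normalization on the hyperplane $\mathbf 1^\perp$, up to a constant that can be absorbed into $\tau$.

We ask for the largest discount at which every such network has a well-defined posterior on every data set.

### 3.2 Why Should the Heads Matter?

Suppose the labels lie in $[-M,M]$ with $M$ large. Large heads are then much more costly under the prior than unusual features. The posterior will therefore use nearly the smallest heads that fit the labels.

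With one head, the possible outputs form the interval $[-\|w\|,\|w\|]$. The smallest such interval containing the labels lies inside $[-M,M]$, so no unseen state can receive a larger value.

With two heads, the possible pairs of outputs form an ellipse. An ellipse containing the four label pairs $(\pm M,\pm M)$ must reach $\sqrt2M$ in some coordinate. An unseen successor state can take this value and return it as the next label, multiplied by $\gamma$. The next section computes the worst possible overshoot and shows that it decides convergence.

## 4 The Critical Discount

**Definition 4.1 (Critical discount).** The *overlap* $k\in\{1,\dots,H\}$ of a data set is the largest number of distinct heads that it uses at one input. We define

$$\beta=\sqrt{(H-1)(k-1)},\qquad\gamma_c=(1+\beta)^{-1/2},\qquad\Gamma=\sqrt{\gamma_c^2+\eta}.$$

For a DQN-style network, $k$ is the largest number of different actions tried in one state. We have $\gamma_c=1$ when $k=1$, and $\gamma_c=1/\sqrt H$ when $k=H$.

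We compare distributions in the weighted total variation distance $d_\zeta(P,P')=\int(1+\zeta V^2)\,d|P-P'|$. All proofs are in Appendix A.

**Theorem 4.2 (Contraction).** *Under Assumption 3.1, if $\gamma<\Gamma$, then $\mathcal B$ is a strict $d_\zeta$-contraction for some $\zeta>0$. It has a unique fixed point $P^*$, and $\mathcal B^tP\to P^*$ in total variation for every $P$. In particular, if $\gamma\le\gamma_c$, this holds for all $n$, $\sigma$ and $\tau$.*

Successor states need not appear as inputs in the data, and nothing is clipped or projected. Unlike the rate $\gamma$ in [1], the contraction factor depends on the data and the network, and may be very close to one.

We can also bound the values that the fixed point assigns to unseen states.

**Theorem 4.3 (Size of the fixed point).** *In the setting of Theorem 4.2, take $\epsilon>0$ such that $\alpha=1/\Gamma+\epsilon$ satisfies $\alpha\gamma<1$. Then*

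$$\Big(\mathbb E_{P^*}\|Q_\theta\|_\infty^2\Big)^{1/2}\le\frac{\alpha R_{\max}+\tau\sqrt{C_\epsilon}}{1-\alpha\gamma},$$

*where $C_\epsilon$, given in Lemma A.2, depends only on $\epsilon,\eta,m,H$ and $\nu$. If $\sigma,\tau\to0$ with $\eta$ and $\nu$ fixed, the limit superior of the left side is at most $R_{\max}/(\Gamma-\gamma)$.*

This limit cools the likelihood and the prior on the heads, as in the cold posteriors studied in [11]. For $k=1$, the limiting bound is at most the tabular bound $R_{\max}/(1-\gamma)$.

Our last general result shows that $\gamma_c$ is the true threshold.

**Theorem 4.4 (Divergence).** *Fix $2\le k\le H<m$ and $\sigma,\tau>0$. Consider DQN-style networks with trunk $\phi(s)=Us/\|Us\|$, where $U$ has independent standard normal entries under the prior. In each of the following cases there is a finite deterministic MDP with zero rewards, and a data set of overlap at most $k$, for which Assumption 3.1 holds and $\mathcal B$ diverges:*

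1. *policy evaluation, for every $\gamma>\gamma_c$;*
2. *Q-learning, for every $\gamma>\min\{4\gamma_c,\,0.832\}$.*

The true Q-function in these examples is zero, and the network represents it exactly. Together, Theorems 4.2 and 4.4 show that convergence is guaranteed over our class of networks, return estimators and data sets **if and only if $\gamma\le\gamma_c$**. With 18 actions, allowing a second action per state lowers the threshold from $1$ to about $0.44$, and allowing all actions lowers it to about $0.24$.

## 5 Action-Conditioned Features

The overlap is partly a design choice. If the trunk receives the action, so that $x(s,a)=(s,a)$, then every data set has $k=1$. In this case we can also allow a ReLU after the normalization. With $\epsilon_0>0$, the features of such a layer lie in

$$K=\{\max(u,0):u\perp\mathbf 1,\ \|u\|\le1\},$$

and the linear independence condition of Section 3.1 gives $\operatorname{supp}\nu=K^N$.

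**Theorem 5.1 (No overlap).** *Let $k=1$. Suppose either that Assumption 3.1 holds, or that the trunk takes values in $K$ and $\operatorname{supp}\nu=K^N$. Then for every $\gamma<1$, the EBO has a unique fixed point, and its iterates converge to it in total variation from every start.*

## 6 Case Study

A small example shows which parts of the network are responsible for Theorem 5.1. Take one action, zero rewards, and an angle $0<\omega<\pi/2$. The data set contains $n/2$ copies of each of the transitions

$$(\cos\omega,\sin\omega)\to(0,1),\qquad(\cos\omega,-\sin\omega)\to(0,-1).$$

Let $w\sim\mathcal N(0,\tau^2I_m)$ and let $U\in\mathbb R^{m\times2}$ be standard normal under the prior.

**Proposition 6.1 (Three models).**

1. *For $Q(s)=\langle w,Us\rangle/\|Us\|$, the EBO converges for every $m\ge2$ and $\gamma<1$.*
2. *For the Gaussian process limit of this prior as $m\to\infty$, the EBO diverges whenever $\gamma>\sin\omega+\eta/\sin\omega$. The same holds for the frozen unit-norm features $\phi(s)=s$.*
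3. *For the unnormalized network $Q(s)=\langle w,Us\rangle$, the EBO diverges whenever $\gamma>\sin\omega$.*

Taking $\omega$ small and then $n$ large makes the last two cases diverge at any given $\gamma>0$. An infinite-width analysis can thus predict divergence for a network that converges at every finite width $m\ge2$. Inference over the last layer alone, with the features held fixed, does not inherit the guarantee either.

## 7 Related work

The closest work is [1], from which we take the operator and the notion of a well-defined posterior. Its contraction theorem assumes that the regression step is already a contraction, whereas we start from the network and its prior. Fellows et al. [13] also treat nonlinear Bayesian value functions. They prove consistency, and convergence of two-timescale gradient methods, on compact parameter sets.

Function approximators that exaggerate their labels are a classical cause of divergence [5, 6], and our examples follow that pattern. For linear models, target networks restore stability when combined with ridge regularization and projections [14] or with truncation [15].

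For deep networks, Ball et al. [8] note that LayerNorm bounds values by the norm of the head, and Yue et al. [9] explain its effect through the neural tangent kernel. Gallici et al. [10] prove stability of temporal difference learning for a wide scalar LayerNorm critic on a compact parameter set. Their theorem needs weight decay above a fixed multiple of $\gamma^2$, while ours allows any $\eta>0$. Since they study gradient updates and we study exact inference, neither result implies the other. We know of no earlier threshold governed by the number of action heads.

Several of our tools come from elsewhere. Minimizing a Frobenius norm over factorizations with bounded columns is the problem behind the matrix mechanism in differential privacy [16]. Perturbing a factorization in an unused direction to obtain optimality conditions is standard in low-rank optimization [17, 18]. We use Harris' theorem in the form given by Hairer and Mattingly [19], and a standard supermartingale argument for transience [20].

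## 8 Conclusion

We have determined the discount up to which the exact EBO of a normalized, expressive network is guaranteed to converge. It depends only on the number of heads and on how many of them are trained at the same input. Conditioning the features on the action removes the restriction entirely.

Our results concern exact posteriors, without output biases or a learned gain in the last normalization. Sharpness is a worst-case statement over trunks, so a particular trunk may tolerate a larger discount. The exact threshold for Q-learning, which we locate within a factor of four, remains open.

## A Proofs

Let transition $i$ use input $x_{j(i)}$ and head $b(i)$. For features $z=(z_1,\dots,z_N)$ in the unit ball, put $q_{jb}=\langle w_b,z_j\rangle$. With $c=\tau^2/\sigma^2=1/(n\eta)$, define

$$F_y(W,z)=\|W\|_F^2+c\sum_i\big(q_{j(i)b(i)}-y_i\big)^2,\qquad F_y^*=\min_{W,\ z\in\operatorname{supp}\nu}F_y(W,z).$$

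Under $p_y$, the pair $(W,z)$ has law proportional to $e^{-F_y/2\tau^2}\,dW\,\nu(dz)$. We write $M=\|y\|_\infty$ and drop the subscript $y$ when it is fixed.

Under Assumption 3.1, $F^*$ is also the minimum over all features in the unit ball. Indeed, projecting $z_j$ onto the span of the heads changes no output. Since $m>H$, we can then add an orthogonal component to make $z_j$ a unit vector.

### A.1 Convergence

**Lemma A.1 (Overshoot).** *Under Assumption 3.1, all $W$ and all features $z$ in the unit ball satisfy*

$$\max_a\|w_a\|\le M/\Gamma+\sqrt{F(W,z)-F^*}.$$

*Proof.* The case $M=0$ is immediate, so let $M>0$. Fix a head $a$ and $\lambda\in(0,1)$. The function $F-\lambda\|w_a\|^2$ is continuous and coercive in $W$, so it has a minimizer with features in the unit ball. We first bound $w_a$ at this minimizer. By projection we may take every $z_j$ in the span of the heads, and choose a unit vector $e$ orthogonal to that span.

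Let $n_{jb}$ count the transitions with input $j$ and head $b$, and let $\bar y_{jb}$ be their mean label. Put $I_b=\{j:n_{jb}>0\}$. Define $g_{jb}=cn_{jb}(\bar y_{jb}-q_{jb})$ for $j\in I_b$, and $g_{jb}=0$ otherwise. The derivative of the loss term with respect to $q_{jb}$ is $-2g_{jb}$, and for $j\in I_b$,

$$g_{jb}q_{jb}\le M|g_{jb}|-\frac{g_{jb}^2}{cn_{jb}}.\tag{3}$$

Rescaling $w_a$ and shrinking $z_j$ cannot lower the objective, so

$$(1-\lambda)\|w_a\|^2=\sum_jg_{ja}q_{ja},\qquad\mu_j:=\sum_bg_{jb}q_{jb}\ge0.\tag{4}$$

Next, fix a head $b$ and real numbers $u_j$. For small $t\ge0$, consider the feasible perturbation

$$w_b\mapsto w_b+\sqrt t\,e,\qquad z_j\mapsto\sqrt{1-tu_j^2}\,z_j+\sqrt t\,u_je.$$

It changes $q_{jb'}$ to $\sqrt{1-tu_j^2}\,q_{jb'}+tu_j\mathbf 1_{b'=b}$, and raises the penalty on the heads by at most $t$. The derivative of the objective at $t=0$ is nonnegative, which gives

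$$1-2\sum_ju_jg_{jb}+\sum_ju_j^2\mu_j\ge0.$$

For a set $I$ of inputs, take $u_j=u\operatorname{sign}(g_{jb})\mathbf 1_{j\in I}$ and optimize over $u$. Writing $\mu(I)=\sum_{j\in I}\mu_j$, we obtain

$$\sum_{j\in I}|g_{jb}|\le\sqrt{\mu(I)}.\tag{5}$$

Each $j\in I_a$ belongs to at most $k-1$ other sets $I_b$, so $\sum_{b\ne a}\mu(I_a\cap I_b)\le(k-1)\mu(I_a)$. Equations 3 and 5 and Cauchy–Schwarz now give

$$\mu(I_a)\le M\sum_b\sum_{j\in I_a\cap I_b}|g_{jb}|\le M\Big(\sqrt{\mu(I_a)}+\sum_{b\ne a}\sqrt{\mu(I_a\cap I_b)}\Big)\le M(1+\beta)\sqrt{\mu(I_a)}.$$

By Equation 5 again, $\bar g:=M^{-1}\sum_j|g_{ja}|$ is at most $1+\beta=\gamma_c^{-2}$. Cauchy–Schwarz also gives $\sum_{j\in I_a}g_{ja}^2/(cn_{ja})\ge\eta M^2\bar g^2$. Hence, by Equations 3 and 4,

$$(1-\lambda)\|w_a\|^2\le M^2(\bar g-\eta\bar g^2)\le\frac{M^2\bar g}{1+\eta\bar g}\le\frac{M^2}{\Gamma^2}.$$

The minimum of $F-\lambda\|w_a\|^2$ is therefore at least $F^*-\lambda M^2/((1-\lambda)\Gamma^2)$. For an arbitrary pair $(W,z)$, this means

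$$\|w_a\|^2\le\frac{M^2/\Gamma^2}{1-\lambda}+\frac{F(W,z)-F^*}{\lambda}.$$

The infimum of the right side over $\lambda$ is $(M/\Gamma+\sqrt{F-F^*})^2$. □

For $\delta>0$, define

$$\Lambda(\delta)=-\log\inf_{z^*\in\operatorname{supp}\nu}\nu\big\{z:\max_j\|z_j-z_j^*\|\le\delta\big\}.$$

This is finite. The compact support is covered by finitely many balls of radius $\delta/2$ centred in it. Each has positive mass, and every ball in the infimum contains one of them.

**Lemma A.2 (Concentration).** *Let $\nu$ be any law of features in the unit ball. For $\epsilon>0$, put $\delta=\sqrt\eta\min\{1,\eta\epsilon^2/6\}$ and $C_\epsilon=4\Lambda(\delta)+2mH\log(2+2/\eta)$. Then for every $y$,*

$$\mathbb E_{p_y}\exp\Big(\frac{F-F^*}{4\tau^2}\Big)\le\exp\Big(\frac{\epsilon^2M^2}{4\tau^2}+\frac{C_\epsilon}4\Big).$$

*Proof.* The left side equals

$$\frac{\iint e^{-(F-F^*)/4\tau^2}\,dW\,\nu(dz)}{\iint e^{-(F-F^*)/2\tau^2}\,dW\,\nu(dz)}.$$

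For fixed $z\in\operatorname{supp}\nu$, completing the square in $W$ writes $F$ as $F_0(z)\ge F^*$ plus a shifted quadratic form with eigenvalues in $[1,1+1/\eta]$. The numerator is thus at most $(4\pi\tau^2)^{mH/2}$.

Let $(W^*,z^*)$ attain $F^*$. Comparison with $W=0$ gives $\|W^*\|_F^2\le F^*\le M^2/\eta$. If $\max_j\|z_j-z_j^*\|\le\delta$, the Euclidean triangle inequality yields

$$\sqrt{F(W^*,z)}\le\sqrt{F^*}+\sqrt{cn}\,\delta\|W^*\|_F\le(1+\delta/\sqrt\eta)\sqrt{F^*}.$$

For these $z$ we get $F_0(z)-F^*\le3(\delta/\sqrt\eta)M^2/\eta\le\epsilon^2M^2/2$. The denominator is therefore at least

$$\Big(\frac{2\pi\tau^2}{1+1/\eta}\Big)^{mH/2}\exp\Big(-\Lambda(\delta)-\frac{\epsilon^2M^2}{4\tau^2}\Big),$$

and dividing proves the claim. □

*Proof of Theorems 4.2 and 4.3.* We use Harris' theorem [19, Theorems 1.2, 1.3 and 3.2]. Suppose a Markov kernel $\mathsf P$ and a function $L\ge0$ satisfy $\mathsf PL\le\varrho L+C$ with $\varrho<1$. Suppose also that on each sublevel set of $L$, the measures $\mathsf P(\theta',\cdot)$ dominate a common nonzero measure. Then the kernel strictly contracts $\int(1+\zeta L)\,d|P-P'|$ for some $\zeta>0$, and it has a unique invariant distribution, under which $L$ is integrable.

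By Lemma A.2 and Jensen's inequality, $\mathbb E_{p_y}[F-F^*]\le\epsilon^2M^2+\tau^2C_\epsilon$. Choose $\epsilon$ as in Theorem 4.3, and put $\varrho=\alpha\gamma$ and $D=\alpha R_{\max}+\tau\sqrt{C_\epsilon}$. Since $\|y(\theta')\|_\infty\le R_{\max}+\gamma V(\theta')$, Lemma A.1 and Minkowski's inequality give

$$\big(\mathbb E_{p_{y(\theta')}}V^2\big)^{1/2}\le\varrho V(\theta')+D.\tag{6}$$

By convexity, the square of the right side is at most $\varrho V(\theta')^2+D^2/(1-\varrho)$. This is the drift condition for $L=V^2$.

The normalizing constant in Equation 1 is at most one. Thus, whenever $\|y\|_\infty\le M_0$,

$$p_y(d\theta)\ge\exp\Big(-\frac1{2\sigma^2}\sum_i\big(|Q_\theta(s_i,a_i)|+M_0\big)^2\Big)\,p(d\theta).\tag{7}$$

This is a common nonzero minorant on each sublevel set of $V$, so Harris' theorem applies. It gives convergence from every point mass, and dominated convergence extends this to every starting distribution.

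Finally, $V\in L^2(P^*)$, and Equation 6 with invariance gives $\|V\|_{L^2(P^*)}\le\varrho\|V\|_{L^2(P^*)}+D$. This is the bound of Theorem 4.3. For the last claim, let $\tau\to0$ and then $\epsilon\to0$. □

*Proof of Theorem 5.1.* The first case is Theorem 4.2 with $\gamma_c=1$. For the second, redefine $V=\max_b\max_{z\in K}|\langle w_b,z\rangle|$, which still bounds $\|Q_\theta\|_\infty$. It suffices to prove $V^2\le M^2+F-F^*$, because the preceding proof then applies with $1$ in place of $\Gamma$.

Write $u^\pm$ for the positive and negative parts of a vector. The set $K$ is closed under shrinking coordinates. Indeed, let $u\perp\mathbf 1$, $0<\|u\|\le1$ and $0\le z\le u^+$. Then $z-tu^-$, with $t=\|z\|_1/\|u^+\|_1$, is orthogonal to $\mathbf 1$, has norm at most one, and has positive part $z$.

It follows that the range of a head $w$ on $K$ is $[-v^-,v^+]$, where $v^\pm=\max_{z\in K}\langle w^\pm,z\rangle\le\|w^\pm\|$. Whenever $v^\pm>M$, multiply $w^\pm$ by $M/v^\pm$. This intersects the range with $[-M,M]$ and lowers $\|w\|^2$ by at least $(v^\pm)^2-M^2$.

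Since $k=1$, each $z_j$ serves only one head. We can therefore choose a new $z_j\in K$ whose output is the old output clipped to $[-M,M]$. No residual grows, so $F^*\le F-\max\{V^2-M^2,0\}$. □

### A.2 Divergence

**Lemma A.3 (Escape).** *Let $(Y_t)$ be a real Markov chain and $f(Y)=1/\max\{Y,1\}$. Suppose there are $\varrho<1$ and $\bar Y\ge1$ such that*

1. *$\mathbb E_Yf(Y_1)\le\varrho f(Y)$ for all $Y\ge\bar Y$;*
2. *$\mathbb P_Y(Y_1\ge2\bar Y)$ is bounded away from zero on every bounded set of $Y$.*

*Then $|Y_t|\to\infty$ almost surely from every start.*

*Proof.* Start at $Y\ge2\bar Y$ and let $T$ be the first time that $Y_t<\bar Y$. The process $f(Y_{t\wedge T})$ is a nonnegative supermartingale, so $\mathbb P_Y(T<\infty)\le\bar Y/Y\le1/2$. Moreover, $\mathbb E_Y[f(Y_t);T>t]\le\varrho^t$ is summable, so $Y_t\to\infty$ almost surely on $\{T=\infty\}$.

By the second condition, $\chi(Y)=\mathbb P_Y(Y_t\to\infty)$ is then bounded away from zero on bounded sets. Lévy's zero–one law shows that almost surely either $Y_t\to\infty$ or $\chi(Y_t)\to0$. The latter also forces $|Y_t|\to\infty$. □

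A *pattern* $\xi$ assigns to each of finitely many states $j$ a set of actions $O_j$ and numbers $\xi_{jb}\in\{-1,0,1\}$ for $b\in O_j$. We require $\xi_{j1}=1$ for some $j$. An *optimal fit* minimizes $\|W\|_F^2$ subject to $\|z_j\|\le1$ and $\langle w_b,z_j\rangle=\xi_{jb}$ for all $b\in O_j$. Optimal fits exist because $m>H$.

**Lemma A.4 (Overshoot causes divergence).** *Suppose every optimal fit of a pattern has $\|w_1\|\ge\kappa$, and let $\gamma\kappa>1$. Then the network of Theorem 4.4 diverges under policy evaluation on a zero-reward data set of overlap $\max_j|O_j|$ that satisfies Assumption 3.1. If the pattern has no negative entries, the same holds for Q-learning.*

*Proof.* Choose $\kappa'\in(1/\gamma,\kappa)$. Let $\rho_1,\rho_2,\dots$ be the norms of independent standard normal vectors in $\mathbb R^m$. By the law of large numbers and bounded convergence,

$$\delta_L:=\mathbb E\,\frac{(\sum_{l\le L}\rho_l^2)^{1/2}}{\sum_{l\le L}\rho_l}\longrightarrow0.$$

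Fix $L\ge2$ with $1/\kappa'+2\delta_L<\gamma$. Add $L$ *probe* states $l$ to the pattern, with $O_l=\{1\}$ and $\xi_{l1}=1$. The optimal heads do not change, since a probe can reuse the feature of a state with $\xi_{j1}=1$.

*The data set.* Represent the $N$ states of the enlarged pattern by the standard basis vectors $e_j\in\mathbb R^N$. Their features are independent and uniform on the sphere, so Assumption 3.1 holds. Add a terminal state and the two states $s^\pm=\pm L^{-1/2}\sum_le_l$, where the sum runs over the probes.

Action $b\in O_j$ leads from $e_j$ to $s^+$, $s^-$ or the terminal state, according to whether $\xi_{jb}$ is $1$, $-1$ or $0$. The data set contains $n_0$ copies of each such transition. All other transitions of the MDP terminate, all rewards are zero, and the evaluated policy always takes action $1$.

Since $\phi(s^-)=-\phi(s^+)$, the labels always have the form $y=Y\xi$. For policy evaluation, $Y=\gamma Q(s^+,1)$. For Q-learning with a nonnegative pattern, $Y=\gamma\max_aQ(s^+,a)$. In both cases $(Y_t)$ is a Markov chain with $Y_t\ge\gamma Q_{\theta_t}(s^+,1)$ and $|Y_t|\le\|Q_{\theta_t}\|_\infty$.

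*The first head is large.* Let $C^*$ be the cost of an optimal fit. For $n_0$ large enough, $F_\xi(W,z)\le C^*+1/n_0$ implies that $\|w_1\|\ge\kappa'$ and $\langle w_1,z_l\rangle\ge1/2$ for every probe. Otherwise there is a sequence of violations with $n_0\to\infty$. It is bounded and its residuals tend to zero, so a subsequence converges to an optimal fit, which is a contradiction.

Fix such an $n_0$. For $Y>0$ we have $F_{Y\xi}(W,z)=Y^2F_\xi(W/Y,z)$ and $F^*_{Y\xi}\le Y^2C^*$. Outside the event

$$E=\big\{\|w_1\|\ge\kappa'Y\text{ and }\langle w_1,z_l\rangle\ge Y/2\text{ for all probes }l\big\},$$

we therefore have $F_{Y\xi}-F^*_{Y\xi}>Y^2/n_0$. Lemma A.2 with $\epsilon^2=1/(2n_0)$ and Markov's inequality give

$$p_{Y\xi}(E^c)\le\exp\big(C_\epsilon/4-Y^2/(8n_0\tau^2)\big).\tag{8}$$

*The successor aligns with the first head.* Write $Ue_l=\rho_lz_l$. The likelihood does not involve the norms $\rho_l$, so under the posterior they keep their prior law and are independent of $(W,z)$.

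Let $z_l^\perp$ be the component of $z_l$ orthogonal to $w_1$, and put

$$A=\sum_l\rho_l\frac{\langle w_1,z_l\rangle}{\|w_1\|},\qquad B=\sum_l\rho_lz_l^\perp.$$

A probe enters the likelihood only through $\langle w_1,z_l\rangle$. The posterior is thus invariant under changing the sign of any single $z_l^\perp$. Hence $\mathbb E[\|B\|^2\mid\rho]\le\sum_l\rho_l^2$, and so $\mathbb E[\|B\|/\sum_l\rho_l]\le\delta_L$.

On $E$ we have $\|w_1\|A\ge\frac Y2\sum_l\rho_l>0$, and therefore

$$0<\frac1{Q(s^+,1)}=\frac{\sqrt{A^2+\|B\|^2}}{\|w_1\|A}\le\frac1Y\Big(\frac1{\kappa'}+\frac{2\|B\|}{\sum_l\rho_l}\Big).$$

It follows that

$$\mathbb E_Yf(Y_1)\le\frac{1/\kappa'+2\delta_L}{\gamma Y}+p_{Y\xi}(E^c).$$

By Equation 8 and the choice of $L$, the first condition of Lemma A.3 holds for large $\bar Y$. The second follows from Equation 7, because the prior gives positive probability to arbitrarily large values of $Q(s^+,1)$. □

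*Proof of Theorem 4.4.* By Lemma A.4, it remains to construct patterns with a large first head. We write $S=\|w_1\|^2$, and note that $S\ge1$ in every fit.

*The bounds $\gamma_c$ and $4\gamma_c$.* Let $\Delta\in\{1,\frac12\}$. Take one state for every $J\subseteq\{2,\dots,H\}$ of size $k-1$ and every sign vector $\varepsilon\in\{\pm1\}^{\{1\}\cup J}$. Its actions are $\{1\}\cup J$ and its entries are $\xi_b=1-\Delta+\Delta\varepsilon_b$. These lie in $\{-1,1\}$ if $\Delta=1$, and in $\{0,1\}$ if $\Delta=\frac12$.

Let $(W',z')$ be an optimal fit of the pattern with head $1$ removed, and put $\Phi=\|W'\|_F$. Averaging over uniform $J$ and $\varepsilon$,

$$\Delta(k-1)=\mathbb E\Big\langle\sum_{b\in J}\varepsilon_bw_b',\,z'\Big\rangle\le\Big(\mathbb E\sum_{b\in J}\|w_b'\|^2\Big)^{1/2}=\sqrt{\frac{k-1}{H-1}}\,\Phi.$$

Thus $\Phi\ge\Delta\beta>0$. We may assume that the features $z'$ lie in the span of $W'$, and take a unit vector $e$ orthogonal to it. Then

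$$w_1=\sqrt{1+\Phi}\,e,\qquad w_b=\sqrt{\frac{1+\Phi}\Phi}\,w_b',\qquad z=\frac{\xi_1e+\sqrt\Phi\,z'}{\sqrt{1+\Phi}}$$

fits the full pattern at cost $(1+\Phi)^2$.

Now take any optimal fit of the full pattern. Two states that differ only in $\varepsilon_1$ have features at distance at least $2\Delta/\sqrt S$. Their midpoint has squared norm at most $1-\Delta^2/S$, and it satisfies their common constraints for the heads $b\ge2$. Some of these constraints are nonzero, so $S>\Delta^2$. Rescaling the midpoints gives $\sum_{b\ge2}\|w_b\|^2\ge\Phi^2/(1-\Delta^2/S)$. Comparing the total cost with $(1+\Phi)^2$, we obtain

$$S-1+\frac{\Delta^2\Phi^2}{S-\Delta^2}\le2\Phi.\tag{9}$$

For $\Delta=1$, Equation 9 reads $(S-1-\Phi)^2\le0$. Hence $S=1+\Phi\ge\gamma_c^{-2}$, which proves the first claim. For $\Delta=\frac12$, dropping $S-1\ge0$ gives $S\ge\frac14+\frac\Phi8\ge\frac{1+\beta}{16}=(4\gamma_c)^{-2}$. This pattern is nonnegative, so Q-learning diverges for $\gamma>4\gamma_c$.

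*The bound $0.832$.* Take two states with actions $\{1,2\}$ and entries $(1,1)$ and $(1,0)$. All other heads vanish in an optimal fit. Write $w_2=tw_1+v$ with $v\perp w_1$.

The parts of the two features orthogonal to $w_1$ have squared norm at most $1-1/S$. Their inner products with $v$ must be $1-t$ and $-t$. With $\ell=\frac12+|t-\frac12|$, a fit therefore exists exactly when $S>1$ and $\|v\|^2\ge\ell^2S/(S-1)$. The least cost for given $S$ and $t$ is

$$S(1+t^2)+\frac{\ell^2S}{S-1}\ge\big(\sqrt{1+t^2}+\ell\big)^2,$$

with equality exactly at $S=1+\ell/\sqrt{1+t^2}$. The slope of $\sqrt{1+t^2}$ lies strictly between $-1$ and $1$, so the right side is minimized only at $t=\frac12$. Every optimal fit thus has $S=1+1/\sqrt5$, and $S^{-1/2}<0.832$. □

*Proof of Proposition 6.1.* The two inputs are linearly independent, so the first claim follows from Theorem 5.1.

Given $U$, the normalized network is a centred Gaussian process with covariance $\tau^2\langle Us,Us'\rangle/(\|Us\|\|Us'\|)$. On unit vectors this tends to $\tau^2\langle s,s'\rangle$ as $m\to\infty$. The limit is the model $Q(s)=\langle v,s\rangle$ with $v\sim\mathcal N(0,\tau^2I_2)$, which is also the model with frozen features. The labels are $\pm Y$ with $Y=\gamma v_2$, and Bayesian linear regression gives

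$$Y_{t+1}=aY_t+Z_{t+1},\qquad a=\frac{\gamma\sin\omega}{\sin^2\omega+\eta},$$

where the $Z_t$ are i.i.d. nondegenerate centred normal variables. If $a>1$, then $a^{-t}Y_t\to Y_0+\sum_{t\ge1}a^{-t}Z_t$, which is nonzero almost surely. This proves the second claim.

In the third model, $Q(s)=\langle v,s\rangle$ with $v=U^\top w$. Given $w$, the prior of $v$ is $\mathcal N(0,\|w\|^2I_2)$. For labels $\pm Y$, the negative log-likelihood is a fixed positive definite quadratic form in $v-v^*$, where $v^*=(0,Y/\sin\omega)$. Below, $C_1,C_2,C_3$ are positive constants independent of $Y\ge1$.

Restricting to $Y\le\|w\|^2\le2Y$ shows that the prior density of $v$ is at least $e^{-C_1Y}$ on the unit ball around $v^*$. The normalizing constant in Equation 1 is therefore at least $e^{-C_2Y}$. Hence $\|v-v^*\|>\epsilon Y$ has posterior probability at most $e^{C_2Y-C_3\epsilon^2Y^2}$.

Choose $\epsilon>0$ such that $a'=\gamma(1/\sin\omega-\epsilon)>1$. Then $\mathbb E_Yf(Y_1)\le1/(a'Y)+e^{C_2Y-C_3\epsilon^2Y^2}$, which gives the first condition of Lemma A.3. Equation 7 holds for any network and gives the second. □
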